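# ALMOST SURE CONVERGENCE OF THE SUBSPACE PRECONDITIONING ALGORITHM, WITH DIMENSION INDEPENDENT BOUNDS FOR A CLASS OF ELLIPTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned subspace iteration of Bramble, Knyazev and Pasciak for the $s$ smallest eigenvalues of a symmetric positive definite operator $A$ on a real space of dimension $N$. Their convergence theorem requires simple eigenvalues and a very accurate initial subspace. We prove that, for every symmetric preconditioner $B$ with $\|I-BA\|_A\le\gamma<1$, the unmodified iteration finds the $s$ smallest eigenvalues from almost every initial subspace, whatever their multiplicities. If $\lambda_i<\lambda_{s+1}$, the $i$th eigenvector is approximated with the convergence factor $\gamma+(1-\gamma)\lambda_i/\lambda_{s+1}$. We also prove that the number of steps needed from a Gaussian start, for a given accuracy and probability, is bounded independently of $N$. This second result assumes that the eigenvalues grow like a power of their index and that $BA$ satisfies a compactness condition, which we verify for standard Schwarz and additive multilevel preconditioners. The constants are not explicit.

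## 1. Introduction.

Let $V$ be a real vector space of dimension $N$ with inner product $(\cdot,\cdot)$, and let $A$ be symmetric and positive definite on $V$. We write $(v,w)_A=(Av,w)$ and $\|v\|_A=(v,v)_A^{1/2}$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $A$ are repeated according to multiplicity, and the eigenvectors $v_i$ are orthonormal in $(\cdot,\cdot)_A$. The problem is to compute the first $s<N$ eigenpairs without inverting $A$. In place of $A^{-1}$ we are given a symmetric positive definite preconditioner $B$ such that

$$\|I-BA\|_A\le\gamma,\qquad 0<\gamma<1. \tag{1.1}$$

Bramble, Knyazev and Pasciak [2] analyzed the method in which each Ritz vector of the current subspace is corrected by its preconditioned residual. They proved linear convergence at rates independent of $N$. Their Theorem 2.1 assumes that the first $s$ eigenvalues are simple, and that the squared distances of $v_1,\dots,v_s$ from the initial subspace add up to at most

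$$\frac{(1-\gamma)^2}{1999}\Big(\frac{\lambda_1}{\lambda_s}\Big)^4\Big(1-\frac{\lambda_s}{\lambda_{s+1}}\Big)^4\min_{i\le s}\Big(\frac{\lambda_{i+1}-\lambda_i}{\lambda_{i+1}+\lambda_i}\Big)^2. \tag{1.2}$$

They also reported that the method converged quickly from random vectors, which do not meet this condition, and that it behaved in much the same way on different meshes [2, Remark 2.4 and Section 5].

The local theory has since been sharpened considerably. Neymeyr [9] and Knyazev and Neymeyr [6] obtained sharp one-step bounds. These show that each Ritz value decreases to an eigenvalue, but for a general start they do not say to which one. Estimates that tolerate clustered eigenvalues are due to Ovtchinnikov [10] and to Zhou and Neymeyr [15], [16]. To our knowledge, the published results identify the limit only under a further assumption, either on the initial subspace or on the preconditioner. A typical one is that all initial Ritz values lie below $\lambda_{s+1}$.

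For $s=1$ and a modified step length, Alimisis, Kressner, Shao and Vandereycken [1] replaced this assumption by an angle condition. In their experiments a Gaussian vector almost never satisfies either condition, although it does much better after being smoothed with the preconditioner.

There is also a general theory of saddle point avoidance in finite dimensions, due to Lee et al. [7] and extended to maps with singular derivatives by Muşat and Boumal [8]. Its conclusions are asymptotic. For general objective functions, randomly initialized gradient descent can need a time exponential in the dimension to get past the saddle points [3].

We prove two results about the algorithm of [2], with no change of step length and no added perturbations.

1. Under (1.1) alone, it converges to the correct eigenvalues from almost every initial subspace, with the factors that [2] obtains only in the limit.
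2. For a Gaussian start, the number of steps is bounded independently of $N$; not even $\log N$ appears. Here we assume in addition a power law for the eigenvalues and a compactness condition on $BA$.

The first result follows the scheme of [7], [8]. The second does not follow from that scheme applied in each dimension separately. We obtain it by proving almost sure convergence in an infinite dimensional Hilbert space and showing that large discrete problems approach this situation. The main difficulty is that the derivative of the iteration map then need not be a Fredholm operator, so there is no Jacobian determinant to work with. Another is that a Gaussian start has no limit of finite energy. We show that the iteration smooths it in a fixed number of steps.

Section 2 recalls the algorithm and states the theorems. Section 3 establishes the properties of the iteration map that we need, and Section 4 contains the proofs of the theorems. In Section 5 the additional hypotheses are verified for finite element problems.

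## 2. The algorithm and the main results.

Let $V_s^0\subset V$ have dimension $s$. Given $V_s^n$, compute Ritz values $\lambda_1^n\le\dots\le\lambda_s^n$ and $(\cdot,\cdot)_A$ orthonormal Ritz vectors $v_i^n\in V_s^n$ from

$$(Av_i^n,w)=\lambda_i^n(v_i^n,w)\quad\text{for all }w\in V_s^n, \tag{2.1}$$

and set

$$V_s^{n+1}=\operatorname{span}\{v_i^n-B(Av_i^n-\lambda_i^nv_i^n):\ i=1,\dots,s\}. \tag{2.2}$$

By Lemma 3.1 below, all these subspaces have dimension $s$. Let $Q_s^n$ and $Q_j$ be the $(\cdot,\cdot)_A$ orthogonal projectors onto $V_s^n$ and $\operatorname{span}\{v_1,\dots,v_j\}$. As in [2], put

$$\theta_i^n=\|v_i-Q_s^nv_i\|_A,\qquad \delta_i=\gamma+(1-\gamma)\lambda_i/\lambda_{s+1}. \tag{2.3}$$

Our estimates have the form

$$(\theta_i^n)^2\le C\delta_i^{2n}\quad\text{and}\quad 0\le1-\lambda_i/\lambda_i^n\le C\delta_i^{2n}\qquad\text{for all }n\ge0. \tag{2.4}$$

**Theorem 2.1.** *Assume (1.1). For Lebesgue almost every $(x_1,\dots,x_s)\in V^s$, the iteration started from $V_s^0=\operatorname{span}\{x_1,\dots,x_s\}$ has the following properties. The subspaces $V_s^n$ converge to an invariant subspace of $A$, and $\lambda_i^n$ converges geometrically to $\lambda_i$ for $i=1,\dots,s$. Moreover, (2.4) holds for $i=1,\dots,s$, with $C$ depending on $A$, $B$ and $V_s^0$.*

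For the uniform result, fix $s$, $\gamma$, numbers $a>0$ and $c_0\ge1$, and numbers $\tau_{ij}\ge0$ such that $\tau_{ij}\to0$ as $j\to\infty$ for each $i$. Let $\mathcal P$ be the class of all pairs $(A,B)$, of any dimension $N>s$, that satisfy (1.1),

$$c_0^{-1}j^a\le\lambda_j\le c_0j^a\qquad\text{for }1\le j\le N, \tag{2.5}$$

and

$$\|(I-Q_j)BAv_i\|_A\le\tau_{ij}\qquad\text{for }1\le i\le j\le N. \tag{2.6}$$

Condition (2.5) is Weyl's law, with $a=2/d$ for second order problems in $d$ space dimensions. Condition (2.6) prevents $BA$ from moving a fixed share of the energy of a low mode to arbitrarily high modes.

**Theorem 2.2.** *Let $\varepsilon,\sigma\in(0,1)$. There are constants $n_0$ and $C$, depending only on $\varepsilon$, $\sigma$ and the class $\mathcal P$, with the following property. Let $(A,B)\in\mathcal P$, and let $V_s^0$ be spanned by $s$ independent standard Gaussian vectors of $(V,(\cdot,\cdot))$. Then with probability at least $1-\varepsilon$:*

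*(a) $\lambda_i\le\lambda_i^n\le(1+\varepsilon)\lambda_i$ for $i=1,\dots,s$ and all $n\ge n_0$;*

*(b) for each $i\le s$ with $\lambda_i\le\sigma\lambda_{s+1}$, (2.4) holds with $\delta_i+\varepsilon$ in place of $\delta_i$;*

*(c) if $\lambda_s\le\sigma\lambda_{s+1}$, then (2.4) holds for $i=1,\dots,s$.*

**Remark 2.1.** Neither theorem needs (1.2) or any separation among $\lambda_1,\dots,\lambda_s$. Theorem 2.1 applies to every start with a probability density, including the uniformly distributed entries used in [2]. For a simple eigenvalue, a bound on $\theta_i^n$ can be converted into a bound on the Ritz vector $v_i^n$ as in [2, Lemma 3.5], at the price of a constant that depends on the neighboring gaps.

**Remark 2.2.** The factor $\delta_i$ is smaller than the factor $\bar\delta_i$ of [2, Theorem 2.1], and it is the limiting factor in [2, Corollary 2.1]. It is attained asymptotically when $B=(1-\gamma)A^{-1}$ and $V_s^0$ is spanned by $v_i+v_{s+1}$ and the $v_j$ with $j\le s$, $j\ne i$.

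**Remark 2.3.** Theorem 2.2 is proved by compactness and gives no formula for $n_0$ or $C$. In particular, we do not estimate their growth as $s\to\infty$ or $\varepsilon\to0$. We do not know whether (2.6) can be omitted.

The dependence on the final accuracy, on the other hand, is explicit.

**Corollary 2.1.** *In the situation of Theorem 2.2, let $\lambda_s\le\sigma\lambda_{s+1}$. There is $n_1=n_1(\varepsilon,\sigma,\mathcal P)$ such that, with probability at least $1-\varepsilon$, for all $i\le s$ and $t\in(0,1)$,*

$$1-\lambda_i/\lambda_i^n\le t\qquad\text{whenever}\qquad n\ge n_1+\frac{\log(1/t)}{2\log(1/\delta_i)}.$$

## 3. Properties of the iteration map.

Put $K=A^{-1}$ and $T=BA$. Both operators are self-adjoint in $(\cdot,\cdot)_A$, and the iteration can be expressed through them alone. This allows a more general setting, which we use in Sections 3 and 4. Preconditioned inverse iteration in Hilbert space was studied earlier in [12].

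The space $V$ is now a separable real Hilbert space of finite or infinite dimension greater than $s$. Its inner product plays the role of $(\cdot,\cdot)_A$ and is written $\langle\cdot,\cdot\rangle$. All norms, adjoints and orthogonal projectors refer to it. The operator $K$ is compact, self-adjoint and positive definite, with eigenvalues $1/\lambda_1\ge1/\lambda_2\ge\cdots$ and orthonormal eigenvectors $v_j$. The operator $T$ is self-adjoint, and $E=I-T$ satisfies $\|E\|\le\gamma$.

We regard $X\in V^s$ as a map from $\mathbb R^s$ to $V$, and give $V^s$ the inner product $\operatorname{tr}X^*Y$. We call $X$ a *frame* if its columns are linearly independent. For a frame $X$ define

$$G=X^*X,\qquad H=X^*KX,\qquad \Lambda=H^{-1}G,\qquad R=KX\Lambda-X,$$

$$F(X)=X+TR=EX+TKX\Lambda. \tag{3.1}$$

The eigenvalues of $\Lambda$ are the Ritz values of the range of $X$. For a frame of Ritz vectors, (3.1) is (2.2). Also $F(XM)=F(X)M$ for every invertible $s\times s$ matrix $M$. Hence $X_n=F^n(X_0)$ spans $V_s^n$ if $X_0$ spans $V_s^0$. Set

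$$\rho_n=\|(I-Q_s^n)KQ_s^n\|,\qquad \Delta_n=\sum_{j=1}^s\big(1/\lambda_j-1/\lambda_j^n\big).$$

Each term of $\Delta_n$ is nonnegative by the Courant–Fischer theorem.

The first two lemmas are variants of known results [2], [6], [9], [10]. We prove them in the form needed here.

**Lemma 3.1.** *The map $F$ takes frames to frames. For every initial frame, $\lambda_j^{n+1}\le\lambda_j^n$ and*

$$(1-\gamma^2)\lambda_1\rho_n^2\le\Delta_n-\Delta_{n+1}. \tag{3.2}$$

*The Ritz values and the frames $X_n$ converge geometrically. The limit of $X_n$ is a frame fixed by $F$, and its range is invariant under $K$.*

*Proof.* Since $X^*R=0$,

$$F(X)^*T^{-1}F(X)=X^*T^{-1}X+R^*TR\ge X^*T^{-1}X. \tag{3.3}$$

Thus $F(X)$ is a frame. Let $P$ and $P_+$ project onto the ranges of $X$ and $F(X)$. We have $R=(I-P)KX\Lambda$ and $F(X)=KX\Lambda-ER$. For $x$ in the range of $X$, this gives $\|(I-P_+)Kx\|\le\gamma\|(I-P)Kx\|$, and so

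$$\|P_+Kx\|^2\ge\|PKx\|^2+(1-\gamma^2)\|(I-P)Kx\|^2.$$

Choose orthonormal frames $X$, $X_+$ of the two subspaces, with matrices $H$, $H_+$. The matrix $U=H_+^{-1/2}X_+^*KXH^{-1/2}$ has norm at most one, because $K^{1/2}XH^{-1/2}$ and $K^{1/2}X_+H_+^{-1/2}$ are isometries. Taking $x=XH^{-1/2}z$ with $z\in\mathbb R^s$, we get

$$U^tH_+U\ge H+(1-\gamma^2)H^{-1/2}X^*K(I-P)KXH^{-1/2}.$$

The ordered eigenvalues of $U^tH_+U$ do not exceed those of $H_+$, which proves the monotonicity. Taking traces and using $H^{-1}\ge\lambda_1I$ gives (3.2).

Let $\mu=\lim_n1/\lambda_j^n>0$ and $e_n=\mu-1/\lambda_j^n$. Since $K$ is compact, there is $d>0$ with $(K-\mu I)^2\ge d\,|K-\mu I|$. Testing with $v_j^n$ gives $e_n^2+\rho_n^2\ge de_n$, so $e_n\le2\rho_n^2/d$ for large $n$. Summing over $j$ and using (3.2), we obtain

$$\Delta_n-\lim_k\Delta_k\le C(\Delta_n-\Delta_{n+1})\qquad\text{for large }n.$$

Hence the Ritz values converge geometrically, and $\rho_n\to0$ geometrically.

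Let $\mathcal A_n$ be the inverse of $Q_s^nK$ on $V_s^n$. Then $\|\mathcal A_n\|=\lambda_s^n\le\lambda_s^0$ and $X_n\Lambda(X_n)=\mathcal A_nX_n$. Therefore

$$\|X_{n+1}-X_n\|\le2\lambda_s^0\rho_n\|X_n\|,$$

and $X_n$ is bounded and converges geometrically. The limit is a frame by (3.3), and it is fixed by continuity. Thus $R=0$ there, which means that its range is invariant. ∎

**Lemma 3.2.** *For $i=1,\dots,s$,*

$$0\le1-\lambda_i/\lambda_i^n\le\sum_{j\le i}(\theta_j^n)^2. \tag{3.4}$$

*Let $\sigma<1$. There are $c_1,\Delta_*>0$, depending only on $\gamma$, $\sigma$, a lower bound for $\lambda_1$ and an upper bound for $\lambda_s$, such that if $\lambda_i\le\sigma\lambda_{s+1}$ and $\Delta_m\le\Delta_*$, then*

$$(\theta_i^n)^2\le\frac{2}{1-\sigma}\prod_{k=m}^{n-1}\big(\delta_i^2+c_1\sqrt{\Delta_k}\big)\qquad\text{for }n\ge m. \tag{3.5}$$

*Proof.* For (3.4), we may assume that the sum is less than one. Let $P=Q_s^n$ and let $v$ be a unit vector in the range of $Q_i$. Then $\|Pv\|^2\ge1-\sum_{j\le i}(\theta_j^n)^2>0$ and

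$$\lambda_i\langle KPv,Pv\rangle\ge\|Q_iPv\|^2\ge\langle Pv,v\rangle^2=\|Pv\|^4.$$

The vectors $Pv$ span a space of dimension $i$, so (3.4) follows from the Courant–Fischer theorem.

For (3.5), choose $\Delta_*$ so that $\lambda_s\Delta_*\le(1-\sigma)/2$, and let $k\ge m$. Write $P=Q_s^k$, $P_+=Q_s^{k+1}$, $\rho=\rho_k$ and $\mathcal A=\mathcal A_k$. Then $\|\mathcal A\|\le2\lambda_s$, and $\rho=O(\sqrt{\Delta_k})$ by (3.2). For $x\in V_s^k$, the vector

$$\hat x=x+T(K\mathcal Ax-x)$$

lies in $V_s^{k+1}$, and $\|\hat x-x\|=O(\rho\|x\|)$. The two subspaces have the same dimension, so $\|P_+-P\|=O(\rho)$.

Now take $x=Pv_i$, and set $w=v_i-x$, $w_+=(I-P_+)v_i$ and $D=I-\lambda_iK$. We have $PKx=x/\lambda_i-PKw$ and $\|PKw\|\le\rho\|w\|$. Hence $\mathcal Ax=\lambda_ix+O(\rho\|w\|)$, and since $Dv_i=0$,

$$v_i-\hat x=w-TDw+O(\rho\|w\|).$$

Let $T_\perp$ and $D_\perp$ be the compressions of $T$ and $D$ to $(V_s^k)^\perp$. From $w_+=(I-P_+)(v_i-\hat x)$ and $PDw=O(\rho\|w\|)$ we conclude that

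$$w_+=(I-T_\perp D_\perp)w+O(\rho\|w\|).$$

Ky Fan's maximum principle, applied to $V_s^k$ enlarged by one vector, shows that $\langle Ku,u\rangle\le1/\lambda_{s+1}+\Delta_k$ for unit vectors $u\perp V_s^k$. Thus

$$I\ge D_\perp\ge(1-\lambda_i/\lambda_{s+1}-\lambda_i\Delta_k)I\ge\tfrac12(1-\sigma)I. \tag{3.6}$$

As in [2, Lemma 4.1], $I-T_\perp D_\perp$ is self-adjoint in $\langle D_\perp\cdot,\cdot\rangle$. By (3.6), its spectrum lies in $[-\gamma,\delta_i+\lambda_i\Delta_k]$. It follows that

$$\langle Dw_+,w_+\rangle\le\big(\delta_i^2+c_1\sqrt{\Delta_k}\big)\langle Dw,w\rangle.$$

Multiplying these inequalities and using (3.6) at steps $m$ and $n$ gives (3.5). ∎

We turn to the derivative $F'(X)$. By (3.1), it differs from $\xi\mapsto E\xi$ by a compact operator.

Suppose that $X$ consists of orthonormal eigenvectors, with Ritz values $\tilde\lambda_1\le\dots\le\tilde\lambda_s$, and let $P$ project onto its range. Differentiating $X^*R=0$ at this point, where $R=0$, shows that $P$ annihilates the derivative of $R$. Hence the columns of $F'(X)\xi$ are

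$$\xi_j+T(\tilde\lambda_jK-I)(I-P)\xi_j,\qquad j=1,\dots,s. \tag{3.7}$$

In general $F'(X)$ may be singular, and its range need not be closed. The key lemma, Lemma 3.4, shows that the range nevertheless cannot be orthogonal to a nonzero continuous vector field on an open set. Its proof uses the following fact about pencils.

**Lemma 3.3.** *Let $\mathcal S$ and $\mathcal K$ be bounded self-adjoint operators on a separable real Hilbert space. Suppose that $\mathcal K$ is injective and that $\langle\mathcal Kp,p\rangle>0$ for all nonzero $p$ in some subspace of finite codimension. Then $\mathcal S+\omega\mathcal K$ is injective for all but countably many real $\omega$.*

*Proof.* Suppose that there are kernel vectors $p_\omega\ne0$ for uncountably many $\omega$. By symmetry, $\langle\mathcal Kp_\omega,p_{\omega'}\rangle=0$ for $\omega\ne\omega'$. If $\langle\mathcal Kp_\omega,p_\omega\rangle\ne0$, then $p_\omega$ has a neighborhood that contains no $p_{\omega'}$ with $\omega'\ne\omega$. By separability, this happens for only countably many $\omega$.

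The form $\langle\mathcal K\cdot,\cdot\rangle$ vanishes on the span $\mathcal N$ of the remaining $p_\omega$. So $\mathcal N$ meets the given subspace only in zero and has finite dimension. Since $\mathcal K$ is injective, $\mathcal S+\omega\mathcal K$ is injective on $\mathcal N$ for large $\omega$. The Gram determinant of this restriction is therefore a nonzero polynomial in $\omega$. But it has uncountably many zeros, a contradiction. ∎

**Lemma 3.4.** *Let $\mathcal U$ be an open set of frames, and let $u:\mathcal U\to V^s$ be continuous. If $F'(X)^*u(X)=0$ for all $X\in\mathcal U$, then $u=0$.*

*Proof.* Suppose not, and shrink $\mathcal U$ so that $u$ vanishes nowhere. Put $p(X)=Tu(X)$ and $S=T^{-1}-I$. The derivative of $T^{-1}F(X)=SX+KX\Lambda$ is

$$\xi\mapsto S\xi+K\xi\Lambda+KXH^{-1}\big[\xi^*X+X^*\xi-(\xi^*KX+X^*K\xi)\Lambda\big].$$

Its adjoint is

$$\mathcal J(X)p=Sp+X(\Gamma+\Gamma^t)+Kp\Lambda^t-KX(\Lambda\Gamma^t+\Gamma\Lambda^t),\qquad \Gamma=H^{-1}X^*Kp. \tag{3.8}$$

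By hypothesis, $\mathcal J(X)p(X)=0$ on $\mathcal U$.

*A high frequency limit.* Let $\dim V=\infty$. Adding high modes to $X$ rescales $\Lambda$ while leaving $KX$ almost unchanged, and this produces a linear pencil. To see this, let

$$X^*X=I,\qquad Z_m=[v_{m+1},\dots,v_{m+s}],\qquad X^{(m)}=X+tZ_m,\qquad \omega=1+t^2.$$

As $m\to\infty$, $Z_m\to0$ weakly and $KZ_m\to0$. Hence $G(X^{(m)})\to\omega I$ and $H(X^{(m)})\to H$. If $\mathcal J(X^{(m)})p_m=0$ and $p_m\to p$ weakly along a subsequence, then the matrices $\Gamma$ converge, and (3.8) gives

$$Sp+X(\Gamma+\Gamma^t)+\omega\mathcal Kp=0,\qquad \mathcal Kp=KpH^{-1}-KX(H^{-1}\Gamma^t+\Gamma H^{-1}). \tag{3.9}$$

Write $p=\tilde p+X\Gamma$, so that $X^*K\tilde p=0$, and decompose $p_1\in V^s$ in the same way. Then

$$\langle\mathcal Kp,p_1\rangle=\operatorname{tr}(\tilde p_1^*K\tilde pH^{-1})-\operatorname{tr}(\Gamma\Gamma_1).$$

This form is symmetric, and it is positive definite on the subspace $\Gamma=0$, which has codimension $s^2$. The choice $p_1=\tilde p-X\Gamma^t$ shows that $\mathcal K$ is injective. So $\mathcal K$ satisfies the assumptions of Lemma 3.3.

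*Case 1: $S$ is a Fredholm operator.* Then every $\mathcal J(X)$, being a compact perturbation of $S$, is Fredholm of index zero. We first find one frame at which $\mathcal J$ is invertible.

If $\dim V<\infty$, take orthonormal eigenvectors for the $s$ largest $\lambda_j$. Then $\tilde\lambda_jK-I\ge0$ on the range of $I-P$. If (3.7) vanishes, applying $I-P$ gives

$$\big(T_\perp^{-1}+\tilde\lambda_jK-I\big)(I-P)\xi_j=0,$$

where $T_\perp$ is the compression of $T$ to that range. So $(I-P)\xi_j=0$, and then $\xi_j=0$.

If $\dim V=\infty$, take $X=[v_1,\dots,v_s]$ in (3.9). Here $\Gamma=X^*p$, so that $p\mapsto Sp+X(\Gamma+\Gamma^t)$ is self-adjoint. By Lemma 3.3 we can fix $t$ such that (3.9) has only the zero solution. Suppose that $\mathcal J(X^{(m)})$ had a unit kernel vector $p_m$ for all large $m$. Then $p_m\to0$ weakly, and (3.8) would give $Sp_m\to0$. This is impossible for a Fredholm operator $S$.

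Thus $\mathcal J(X^0)$ is invertible for some frame $X^0$. Let $X^1\in\mathcal U$. The function

$$z\mapsto\mathcal J(X^0)^{-1}\mathcal J\big(X^0+z(X^1-X^0)\big)$$

is rational in $z$. It extends holomorphically to $\mathbb C$ minus a finite set that contains neither $0$ nor $1$. Its values are compact perturbations of $I$, and its value at $0$ is $I$. By the analytic Fredholm theorem [11, Theorem VI.14], it is invertible outside a discrete subset of its domain. In particular it is invertible at some real $z$ arbitrarily near $1$. This contradicts the existence of $p$ on $\mathcal U$.

*Case 2: $S$ is not a Fredholm operator.* Then $\mathcal R=\operatorname{Range}S+\operatorname{Range}K$ has infinite algebraic codimension. Indeed, otherwise $(x,y)\mapsto Sx+Ky$ would have a range of finite codimension, which is then closed. This property is stable under compact perturbations [5, Theorem IV.5.26]. It would pass to $(x,y)\mapsto Sx$, and the self-adjoint operator $S$ would be Fredholm.

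Consequently, frames whose columns are linearly independent modulo $\mathcal R$ are dense. To approximate $X$, take $X+tY$ with small $t\ne0$, where the columns of $Y$ are independent modulo $\mathcal R+\operatorname{Range}X$.

By (3.8), the equation $\mathcal J(X)p(X)=0$ puts the columns of $X(\Gamma+\Gamma^t)$ in $\mathcal R$. Hence $\Gamma+\Gamma^t=0$ on a dense subset of $\mathcal U$, and by continuity on all of $\mathcal U$.

Because $F(XM)=F(X)M$, we may assume from the outset that $\mathcal U$ contains a frame $X$ with $X^*X=I$. For all small $t$ and all $m$, we have $X^{(m)}\in\mathcal U$ and

$$\|p(X^{(m)})-p(X)\|\le\tfrac12\|p(X)\|.$$

A weak limit point $p$ of $p(X^{(m)})$ is therefore nonzero. It satisfies (3.9) with $\Gamma+\Gamma^t=0$. So $S+\omega\mathcal K$ has a nontrivial kernel for all $\omega$ in an interval, contrary to Lemma 3.3. ∎

## 4. Convergence analysis.

A map is called analytic if it is locally the restriction of a holomorphic map between the complexified spaces. The map $F$ is analytic on the set of frames.

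We call a subset of $V^s$ *thin* if it is covered by countably many sets of the form $\{X\in\mathcal B:g(X)=0\}$, where $\mathcal B$ is an open ball and $g:\mathcal B\to\mathbb R$ is analytic and not identically zero.

**Lemma 4.1.** *The preimage of a thin set under $F$ is thin. A thin set has measure zero for every Gaussian measure on $V^s$ with injective covariance.*

*Proof.* Let $\mathcal B$ and $g$ be as above. The open set $F^{-1}(\mathcal B)$ is a countable union of balls. Suppose that $g\circ F$ vanishes identically on one of them, say $\mathcal U$. Then $F'(X)^*\nabla g(F(X))=0$ on $\mathcal U$, so $\nabla g\circ F=0$ on $\mathcal U$ by Lemma 3.4. The same argument now applies to each directional derivative of $g$. By induction, all derivatives of $g$ vanish on $F(\mathcal U)$, so $g\equiv0$. This contradiction proves the first claim.

For the second, use coordinates in an orthonormal eigenbasis of the covariance. These coordinates are independent and have densities. At each zero of $g$, some partial derivative of some order is nonzero. The zero set is therefore covered by the countably many Borel sets $\{g_1=0,\ \partial_lg_1\ne0\}$, where $g_1$ is $g$ or one of its iterated partial derivatives. Such a set meets each line in the $l$th coordinate direction in a countable set. It has measure zero by Fubini's theorem. ∎

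Call a fixed frame of $F$ *unwanted* if its Ritz values are not $\lambda_1,\dots,\lambda_s$. The next lemma is a stable manifold statement. We prove it by Irwin's implicit function method [4], which requires neither an isolated fixed point nor an invertible derivative.

**Lemma 4.2.** *Let $X_*$ be an unwanted fixed frame and let $0<q<1$. There are $r>0$ and an analytic function $g\not\equiv0$ on the ball $\|X-X_*\|<r$ such that $g(X)=0$ for every $X$ in this ball with*

$$\|F^{n+1}(X)-F^n(X)\|\le rq^n\qquad\text{for all }n\ge0.$$

*Proof.* Let $L=F'(X_*)$. We first find a bounded linear functional $\ell\ne0$ and a number $\alpha>1$ with $\ell L=\alpha\ell$. Replacing $X_*$ by $X_*M$ changes $L$ by a similarity, so for this purpose we may use (3.7).

Since $X_*$ is unwanted, the range of $I-P$ contains an eigenvector of $K$ with eigenvalue greater than $1/\tilde\lambda_s$. On that range, consider the self-adjoint operator $T_\perp^{1/2}(\tilde\lambda_sK-I)T_\perp^{1/2}$. Its quadratic form takes a positive value, and it is a compact perturbation of $-T_\perp$. It therefore has an eigenvalue $\alpha-1>0$, with an eigenvector $y$. The functional $\ell(\xi)=\langle T_\perp^{-1/2}y,\xi_s\rangle$ has the required property.

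Since $L-E$ is compact, the spectrum of $L$ in $|z|>\gamma$ is discrete. Choose $\beta$ with $\max\{q,\gamma\}<\beta<1$ such that the circle $|z|=\beta$ misses the spectrum. Let $\Pi$ be the spectral projector for the inside of this circle.

Let $\mathcal D$ be the Banach space of sequences $d=(d_n)_{n\ge0}$ in $V^s$ with norm $\sup_n\beta^{-n}\|d_n\|$. For $(X,d)$ near $(X_*,0)$, put $Y_n=X+\sum_{j<n}d_j$ and

$$\Psi(X,d)=\Big(\Pi\big(d_0-F(X)+X\big),\ \big(d_{n+1}-F(Y_{n+1})+F(Y_n)\big)_{n\ge0}\Big).$$

The map $F$ is holomorphic and Lipschitz on a complex ball about $X_*$. Hence $\Psi$ is a bounded map from a complex neighborhood of $(X_*,0)$ into the complexification of $\operatorname{Range}\Pi\times\mathcal D$. Its components are holomorphic, so $\Psi$ is analytic.

We have $\Psi(X_*,0)=0$. The derivative in $d$ at this point is $d\mapsto(\Pi d_0,(d_{n+1}-Ld_n)_n)$. It has the bounded inverse $(b,f)\mapsto d$ given by

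$$d_n=L^nb+\sum_{j<n}L^{n-1-j}\Pi f_j-\sum_{j\ge n}L^{n-1-j}(I-\Pi)f_j,$$

where negative powers are taken on the range of $I-\Pi$. By the analytic implicit function theorem, the equation $\Psi(X,d)=0$ has a unique small solution $d(X)$ for $X$ near $X_*$, and $d(X)$ is analytic. Define

$$g(X)=\ell\big(F(X)-X-d_0(X)\big).$$

If $r$ is small and the orbit of $X$ is as in the statement, its increments form a small solution of $\Psi(X,d)=0$. So $d_0(X)=F(X)-X$ and $g(X)=0$.

Finally, let $\dot d$ be the derivative of $d(X)$ at $X_*$ in any direction. The second component of $\Psi(X,0)$ vanishes for all $X$, so $\dot d_{n+1}=L\dot d_n$. Thus $\ell(\dot d_0)=\alpha^{-n}\ell(\dot d_n)\to0$. It follows that $g'(X_*)=(\alpha-1)\ell\ne0$. ∎

**Lemma 4.3.** *The set of initial frames for which some $\lambda_i^n$ fails to converge to $\lambda_i$ is thin.*

*Proof.* For each rational $q\in(0,1)$, the balls of Lemma 4.2 cover the unwanted fixed frames. By separability, countably many of them suffice. Let $\mathcal Z$ be the union of the corresponding zero sets over all rational $q$. This set is thin.

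Let $X_0$ be a frame for which convergence fails. By Lemma 3.1, $X_n$ tends to an unwanted fixed frame, and $\|X_{n+1}-X_n\|\le Cq^n$ for some rational $q<1$. The limit lies in one of the balls selected for this $q$, of radius $r$, say. For large $m$, $X_m$ lies in that ball and $Cq^m\le r$, so $X_m\in\mathcal Z$. Hence $X_0\in\bigcup_mF^{-m}(\mathcal Z)$, which is thin by Lemma 4.1. ∎

*Proof of Theorem 2.1.* The set $\{\det X^*X=0\}$ is thin. In finite dimensions, thin sets are Lebesgue null by Lemma 4.1. By Lemmas 4.3 and 3.1, for almost every start the subspaces converge and $\Delta_n\to0$ geometrically. In particular $\sum_k\sqrt{\Delta_k}<\infty$.

If $\lambda_i<\lambda_{s+1}$, then (3.5) and $\delta_i\ge\gamma$ give $(\theta_i^n)^2\le C\delta_i^{2n}$. If $\lambda_i=\lambda_{s+1}$, this bound is trivial. The second inequality of (2.4) follows from (3.4), since $\delta_j\le\delta_i$ for $j\le i$. ∎

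To prove Theorem 2.2, consider any sequence $(A_\nu,B_\nu)$ in $\mathcal P$, with dimensions $N_\nu$. Identify the $\nu$th space with the span of the first $N_\nu$ coordinate vectors $e_j$ of $\ell^2$, by sending $v_j$ to $e_j$. Extend $A_\nu$, $K_\nu$ and $E_\nu$ by zero, and put $T_\nu=I-E_\nu$.

After passing to a subsequence, either $N_\nu=N$ is constant or $N_\nu\to\infty$. Let $V$ be $\mathbb R^N$ or $\ell^2$ accordingly. By (2.6), the sequence $T_\nu e_i$ is relatively compact for each $i$. Together with (2.5) and a diagonal argument, this gives a further subsequence with

$$K_\nu\to K\ \text{ in norm},\qquad T_\nu\to T\ \text{ strongly}. \tag{4.1}$$

Here $K$ is diagonal, its reciprocal eigenvalues satisfy (2.5), and $(V,K,T)$ is as in Section 3. Let $F_\nu$ and $F$ be the iteration maps. If frames $X_\nu$ in the $\nu$th space converge to a frame $X$, then (4.1) implies that $F_\nu(X_\nu)\to F(X)$ and that the Ritz values converge.

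Let $W$ be an array with $s$ columns and independent standard Gaussian rows $g_1,g_2,\dots$. For a Hilbert–Schmidt operator $D$, the product $DW$ is a Gaussian element of $V^s$ with $\mathbb E\|DW\|^2=s\|D\|_{HS}^2$. The vectors $\lambda_j^{1/2}v_j$ are orthonormal in $(\cdot,\cdot)$, so we can realize all the Gaussian starts at once as $\Omega_\nu=A_\nu^{1/2}W$.

**Lemma 4.4.** *There are an integer $k\ge0$ and a subsequence along which the subspaces $V_s^k$, started from $\Omega_\nu$, have frames that converge almost surely to a Gaussian element of $V^s$ with injective covariance.*

*Proof.* If $N_\nu$ is constant, take $k=0$. Otherwise let $k$ be the least positive integer with $a(2k-1)>1$.

We omit the index $\nu$ where no confusion can arise, and put $\eta=N^{-a}$. Constants $c$ and $C$ do not depend on $\nu$. We write $O_P(x)$ for a quantity whose ratio to $x$ is bounded in probability. By the strong law of large numbers,

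$$N^{-1}\sum_{N/2<i\le N}g_i^tg_i\to\tfrac12I\qquad\text{almost surely as }N\to\infty. \tag{4.2}$$

Define frames $Y_j$ of $V_s^j$ by $Y_0=\Omega$ and

$$Y_{j+1}=F(Y_j)M_j=BY_j+EY_jM_j,\qquad M_j=G(Y_j)^{-1}H(Y_j),$$

where $B=TK$. Note that $Y_jM_j=Q_s^jKY_j$.

On expanding, $Y_j$ becomes a sum of $2^j$ terms $w\,\Omega\,M$. Here $w$ is a product of $b$ factors $B$ and $j-b$ factors $E$, and $M$ is a product of $j-b$ of the matrices $M_0,\dots,M_{j-1}$. Singular values satisfy $s_{i+l-1}(PQ)\le s_i(P)s_l(Q)$. So (2.5) gives $s_i(K^rw)\le Ci^{-a(b+r)}$ for $r=\tfrac12$ and $r=1$. Since $\|A\|\le c_0/\eta$,

$$\mathbb E\|K^rw\Omega\|^2\le C\eta^{-1}\sum_{i\le N}i^{-2a(b+r)}. \tag{4.3}$$

*Step 1: $M_j=O_P(\eta)$ for $0\le j\le k-2$.* We use induction on $j$. The choice of $k$ gives $2aj<1$. For $b<j$, (4.3) yields

$$\mathbb E\|K^{1/2}w\Omega\|^2\le CN\eta^{2b}.$$

The same bound holds for $b=j$, because $K^{1/2}B^jA^{1/2}=(K^{1/2}TK^{1/2})^j$ on the $N$-dimensional space, and this operator has singular values at most $Ci^{-aj}$. With the induction hypothesis, we obtain $\|H(Y_j)\|=O_P(N\eta^{2j})$.

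For a lower bound on $G(Y_j)$, let $z\in\mathbb R^s$. By (3.3), and because $K\ge\eta/c_0$ on the $N$-dimensional space,

$$\|Y_{l+1}z\|\ge c\|Y_lM_lz\|=c\|Q_s^lKY_lz\|\ge c\eta\|Y_lz\|\qquad\text{for all }l.$$

By (2.5) and (4.2), almost surely $G(\Omega)\ge cN\eta^{-1}I$ for large $N$. Hence $G(Y_j)\ge cN\eta^{2j-1}I$ for large $N$, and $M_j=O_P(\eta)$.

*Step 2: $K_\nu Y_{k-1}$ converges in probability.* By Step 1, a term of $KY_{k-1}$ with $b\le k-2$ is bounded by $O_P(1)\,\eta^{k-1-b}\|Kw\Omega\|$. By (4.3),

$$\eta^{2(k-1-b)}\,\mathbb E\|Kw\Omega\|^2\le C\sum_{i\le N}\eta^{2(k-1-b)-1}\,i^{-2a(b+1)}.$$

Each summand tends to zero. It is also at most $i^{-a(2k-1)}$, because $\eta\le i^{-a}$. So the sum tends to zero by dominated convergence.

The remaining term is $D_\nu W$, where $D_\nu=(K_\nu T_\nu)^{k-1}K_\nu^{1/2}$. By (4.1) and the compactness of $K$, $T_\nu K_\nu\to TK$ in norm, and the same holds for the adjoints. Hence $D_\nu\to D=(KT)^{k-1}K^{1/2}$ in norm. The singular values of $D_\nu-D$ are bounded by the square summable sequence $Ci^{-a(k-1/2)}$, so the convergence also holds in the Hilbert–Schmidt norm. Therefore

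$$K_\nu Y_{k-1}\to\Xi:=DW$$

in probability. We pass to a subsequence along which this holds almost surely.

*Step 3: the smallest eigenvalue of $G(Y_{k-1})$ tends to infinity almost surely.* Consider an outcome for which this fails. Then $Y_{k-1}z_\nu$ is bounded along a subsequence, for some unit vectors $z_\nu$. Passing to a weak limit gives $\Xi z=Ky$ for some $z\ne0$ and $y\in V$.

Let $J=T^{1/2}KT^{1/2}$, with eigenvalues $\beta_i\ge ci^{-a}$ and orthonormal eigenvectors $\phi_i$. The columns of $T^{1/2}\Xi$ are independent with covariance $J^{2k-1}$. Thus

$$T^{1/2}\Xi=\sum_i\beta_i^{k-1/2}\phi_i\tilde g_i,$$

with independent standard Gaussian rows $\tilde g_i$. The relation $T^{1/2}\Xi z=JT^{-1/2}y$ implies

$$\sum_i\beta_i^{2k-3}(\tilde g_iz)^2<\infty.$$

On the other hand $\beta_i^{2k-3}\ge c/i$. This is clear for $k=1$, and for $k\ge2$ it follows from $a(2k-3)\le1$. By (4.2) applied to the $\tilde g_i$, almost surely the series diverges for all $z\ne0$ simultaneously. This proves the claim of Step 3.

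*Step 4: conclusion.* For fixed $i$, the vector $Y_{k-1}^*e_i=\lambda_i(A_\nu)\,(K_\nu Y_{k-1})^*e_i$ is almost surely bounded as $\nu\to\infty$. By Step 3,

$$\|Q_s^{k-1}e_i\|=\big|G(Y_{k-1})^{-1/2}Y_{k-1}^*e_i\big|\to0.$$

So almost surely $Q_s^{k-1}\to0$ strongly, and

$$Y_k=(T_\nu+E_\nu Q_s^{k-1})K_\nu Y_{k-1}\to T\Xi.$$

The columns of $T\Xi$ are independent, and their covariance $TDD^*T$ is injective. ∎

*Proof of Theorem 2.2.* We first prove that for every $\varepsilon$ there is an $n_0$ for which (a) alone holds with probability at least $1-\varepsilon$. Suppose that this fails for some $\varepsilon$. The Ritz values are monotone, so there are pairs $(A_\nu,B_\nu)\in\mathcal P$ for which, with probability greater than $\varepsilon$, the $i$th Ritz value at step $\nu$ exceeds $(1+\varepsilon)\lambda_i(A_\nu)$ for some $i\le s$.

Take a subsequence as in (4.1) and Lemma 4.4, and start the limit iteration $F$ from the Gaussian element given by that lemma. By Lemmas 4.1 and 4.3, this element is almost surely a frame, and almost surely there is a finite $n$ at which the Ritz values of the limit iteration satisfy

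$$\lambda_i^n<(1+\varepsilon)\lambda_i,\qquad i=1,\dots,s.$$

By the continuity noted after (4.1), the same strict inequalities hold for the $\nu$th problem at step $k+n$, for all large $\nu$. By monotonicity they then hold at step $\nu$. So the probability of failure tends to zero along the subsequence, a contradiction.

Now let $\delta=\gamma+(1-\gamma)\sigma$. By (2.5), the constants $c_1$ and $\Delta_*$ of Lemma 3.2 can be chosen uniformly on $\mathcal P$. Apply what has just been proved with $\varepsilon'\le\varepsilon$ so small that

$$sc_0\varepsilon'\le\Delta_*,\qquad c_1\sqrt{sc_0\varepsilon'}\le\min\{\varepsilon^2,(1-\delta^2)/2\}.$$

With probability at least $1-\varepsilon$, (a) holds and $\Delta_{n_0}\le sc_0\varepsilon'$. We work on this event.

If $\lambda_i\le\sigma\lambda_{s+1}$, then (3.5) gives

$$(\theta_j^n)^2\le\frac2{1-\sigma}(\delta_i+\varepsilon)^{2(n-n_0)}\qquad\text{for }j\le i,\ n\ge n_0.$$

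Together with (3.4), this proves (b). The first $n_0$ steps are absorbed in $C$, since $\theta_j^n\le1$ and $\delta_i\ge\gamma$.

If $\lambda_s\le\sigma\lambda_{s+1}$, then (3.4) and (3.5) apply to all $i\le s$ and give

$$\Delta_n\le\frac{2s^2c_0}{1-\sigma}\Big(\frac{1+\delta^2}2\Big)^{n-n_0}\qquad\text{for }n\ge n_0.$$

So $\sum_{l\ge n_0}\sqrt{\Delta_l}$ is bounded uniformly. A second use of (3.5) yields

$$(\theta_i^n)^2\le\frac2{1-\sigma}\exp\Big(c_1\gamma^{-2}\sum_{l\ge n_0}\sqrt{\Delta_l}\Big)\,\delta_i^{2(n-n_0)}.$$

With (3.4), this proves (c). ∎

*Proof of Corollary 2.1.* We may assume $C\ge1$ in Theorem 2.2(c). Since $\delta_i\le\delta$, it suffices to take $n_1=\log C/(2\log(1/\delta))$. ∎

## 5. Application to finite element problems.

Consider a symmetric, uniformly elliptic second order operator with Dirichlet conditions on a bounded Lipschitz polyhedron in $\mathbb R^d$. Let $V_h\subset H_0^1$ be a sequence of linear finite element spaces on quasi-uniform meshes. Let $(\cdot,\cdot)$ be the $L^2$ inner product, with norm $\|\cdot\|_0$, and let $A_h$ be the Galerkin operator. Then (2.5) holds with $a=2/d$ and $c_0$ independent of $h$ [14, Theorem 4.3].

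It remains to check (2.6). Let $\Pi_h$ be the energy projector onto $V_h$.

**Lemma 5.1.** *Let the $B_h$ satisfy (1.1) with a common $\gamma$. Then (2.6) holds with $\tau_{ij}$ independent of $h$ in each of the following cases:*

*(i) the operators $B_hA_h$ are uniformly bounded in $\|\cdot\|_0$;*

*(ii) the operators $B_hA_h\Pi_h$ converge strongly in $H_0^1$.*

*Proof.* Expansion in eigenvectors and (2.5) give

$$\|(I-Q_j)w\|_A\le c_0^{1/2}j^{-a/2}\|A_hw\|_0\qquad\text{for }w\in V_h. \tag{5.1}$$

In case (i), the adjoints $A_hB_h$ are also uniformly bounded. So $\|A_hB_hA_hv_i\|_0\le C\lambda_i^{1/2}$, and we may take $\tau_{ij}=C(i/j)^{a/2}$.

In case (ii), let $K$ be the solution operator of the boundary value problem. It is compact on $H_0^1$ and has dense range. Fix $i$. The discrete eigenvectors satisfy $v_{i,h}=\lambda_{i,h}\Pi_hKv_{i,h}$. Hence the vectors

$$w_h=B_hA_hv_{i,h}=\lambda_{i,h}(B_hA_h\Pi_h)Kv_{i,h}$$

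form a relatively compact set. Given $t>0$, choose finitely many $f_l$ such that each $w_h$ is within $t$ of some $Kf_l$ in the energy norm. It is then within $t$ of $\Pi_hKf_l$. Since $\|A_h\Pi_hKf_l\|_0\le\|f_l\|_0$, (5.1) gives

$$\sup_h\|(I-Q_j)w_h\|_A\le t+c_0^{1/2}j^{-a/2}\max_l\|f_l\|_0.$$

As $t$ is arbitrary, the left side tends to zero as $j\to\infty$. ∎

Case (ii) covers two standard constructions on nested, uniformly refined meshes. Both satisfy (1.1) uniformly after a fixed scaling (see, e.g., [13]).

- For the additive Schwarz preconditioner with fixed overlapping subdomains, a fixed coarse space and exact subproblem solves, $B_hA_h\Pi_h$ is a fixed multiple of a finite sum of energy projectors. Each projects onto a subspace that increases under refinement, so it converges strongly.
- For the additive multilevel (BPX) preconditioner, $B_hA_h\Pi_h$ is a partial sum of a fixed series of nonnegative self-adjoint operators. These sums are increasing and bounded, so they converge strongly.

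For these problems, fix $s$ and suppose that $\lambda_s/\lambda_{s+1}$ stays bounded away from one. Corollary 2.1 then shows that, with any prescribed probability less than one, the algorithm started from Gaussian noise computes the first $s$ discrete eigenvalues to relative accuracy $t$ in $O(1+\log(1/t))$ steps, uniformly in $h$.
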